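# Self-Optimizing Control of Partially Observed Markov Decision Processes Without Mixing: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider long-run average control of a partially observed Markov decision process with an unknown parameter and costs that need not be observed. The kernel is weakly continuous, the cost is bounded and continuous, the parameter set is σ-compact, and the state space is compact or subject to a uniform drift condition. Suppose that, for each parameter, the optimal cost does not depend on the initial law. We prove that a self-optimizing policy exists if and only if every mixture of observationally equivalent models can be controlled without loss. In particular, one exists whenever some estimator is consistent at every parameter and initial state. No mixing, filter stability, bounded solution of the optimality equation, or rate of estimation is required. For compact state and parameter spaces and finite observation and action sets, one explicit minimax policy is self-optimizing whenever any policy is. Its average cost converges almost surely, and its expected average cost converges uniformly in the parameter.**

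## I. INTRODUCTION

An adaptive policy is self-optimizing if its long-run average cost is what it would have been had the parameter $\theta$ been known. Under partial observation, the usual construction substitutes estimates of $\theta$ into the filter and the optimal feedback law. It was justified for replacement problems in [2], and adaptive control under positivity of the transitions was studied in [3]. Hsu, Chuang and Arapostathis [1, Theorem 3.8] treat finite models with a compact parameter set. They assume a consistent estimator with increments of order $1/t$, and a mixing condition under which short products of transition matrices have comparable rows. Their proof also uses a solution of the average cost optimality equation that is bounded and continuous in $\theta$.

Related results keep hypotheses of this kind. Di Masi and Stettner [4] obtain nearly self-optimizing policies from uniform ergodicity and periodically observed costs. The regret bounds of [5] need bounded relative values and separation or concentration assumptions, and those of [6] need positive transitions and rank conditions. The bounds for misspecified models in [7] rest on contraction conditions, and [8] gives a new sufficient condition for bounded relative values. Without mixing, Even-Dar, Kakade and Mansour [9] treat finite connected models with *observed* rewards. For general environments with observed rewards, Hutter [10] shows that a Bayes policy is self-optimizing for a countable class whenever some policy is. Ryabko and Hutter [11] give sufficient conditions for countable classes, and ask for a necessary and sufficient condition that does not rely on countability.

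This paper gives such a condition for weakly continuous models with bounded continuous costs, a σ-compact parameter set, and a state space that is compact or obeys a drift inequality. Call a prior *uninformative* if no policy produces observations that depend on $\theta$. We show that an upper semicontinuous cost profile $f(\theta)$ can be attained by a single policy exactly when its mean can be attained under each uninformative prior (Theorem 3.4). Consequently, if the optimal cost does not depend on the initial law, an estimator that is consistent at every parameter and initial state is enough for self-optimization (Theorem 3.6). This removes the mixing condition, the increment condition, the optimality equation and the finiteness of the spaces from the result of [1]. Our policy differs from theirs, which can fail in this generality (Example 3.1). We claim neither a rate of convergence nor computational efficiency.

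The proof combines several known ideas. Measuring information by the quadratic variation of the posterior goes back to Aumann and Maschler [12]. Charging loss to information is the method of Russo and Van Roy [13], and Lattimore and Szepesvári [14] join it to a minimax theorem. That indistinguishable environments set the attainable benchmark is familiar from partial monitoring [15]. Approximation by continuous policies is used in the manner of [16]. Here these ideas are linked by a covering of the space of posteriors, which takes the place of ergodicity.

Section II describes the model. Section III proves the results and shows by examples that the drift condition and the constancy of the optimal cost cannot be omitted. Two technical lemmas are proved in the Appendix.

## II. PRELIMINARIES

### A. Partially Observed Markov Decision Process

The state, observation and action spaces $\mathbf X,\mathbf Y,\mathbf U$ are Polish. The parameter set $\Theta$ is a metric space that is a countable union of compact sets. Given $\theta$, the past, $X_t=x$ and $U_t=u$, the pair $(X_{t+1},Y_{t+1})$ has law $Q_\theta(\cdot\mid x,u)$. The cost $c_t:=c_\theta(X_t,U_t)$ is incurred but is not shown to the controller. The next two assumptions are in force throughout.

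*Assumption 2.1:* The map $(\theta,x,u)\mapsto Q_\theta(\cdot\mid x,u)$ is weakly continuous, and $(\theta,x,u)\mapsto c_\theta(x,u)\in[0,1]$ is continuous.

*Assumption 2.2:* There are a function $V:\mathbf X\to[0,\infty)$ with compact sublevel sets and constants $\lambda\in(0,1)$, $b\ge0$ such that
$$\int V(x')\,Q_\theta(dx',dy\mid x,u)\le\lambda V(x)+b\qquad\text{for all }\theta,x,u .$$

If $\mathbf X$ is finite or compact, Assumption 2.2 holds with $V=0$.

A *policy* $\pi$ is a sequence of Borel functions $U_t=\pi_t(\omega,Y_1,\dots,Y_t)$, where $\omega$ is an independent seed, uniform on $[0,1]$. It is *deterministic* if it ignores $\omega$. Policies given by stochastic kernels on the history $H_t=(U_0,Y_1,\dots,U_{t-1},Y_t)$ can be written in this form, as can finite mixtures and concatenations of policies.

A *prior* is a Borel probability measure $P$ on $\Theta\times\mathbf X$, used as the law of $(\theta,X_0)$. Together with $\pi$ it determines a measure $\mathbb P^\pi_P$ with expectation $\mathbb E^\pi_P$. We write $(\theta,\mu)$ for the prior $\delta_\theta\otimes\mu$, and $(\theta,x)$ for a point mass. With $B=b/(1-\lambda)$, every policy satisfies
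$$\mathbb E^\pi_{\theta,x}V(X_t)\le\lambda^tV(x)+B. \tag{1}$$

### B. Ergodic Control

Define
$$J_n(P,\pi)=\frac1n\,\mathbb E^\pi_P\sum_{t<n}c_t,\qquad J(P,\pi)=\limsup_{n\to\infty}J_n(P,\pi),$$
$$v_n(P)=\inf_\pi J_n(P,\pi),\qquad J^*(P)=\inf_\pi J(P,\pi),\qquad \rho(\theta)=\sup_\mu J^*(\theta,\mu).$$
Conditioning on the seed shows that deterministic policies suffice in the definition of $v_n$. The following assumption is used only where it is named.

*Assumption 2.3:* $J^*(\theta,\mu)=\rho(\theta)$ for all $\theta$ and $\mu$.

In a finite model this holds whenever the average cost optimality equation has a bounded solution for each $\theta$. The converse is false (Example 3.1).

### C. Adaptive Control

A policy $\pi$ *attains* a function $f$ on $\Theta$ if $J(\theta,\mu,\pi)\le f(\theta)$ for all $\theta,\mu$. It is *self-optimizing* if $J(\theta,\mu,\pi)=J^*(\theta,\mu)$ for all $\theta,\mu$. Under Assumption 2.3, this is the same as attaining $\rho$.

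Two priors are *equivalent* if, under every deterministic policy, they give the same law to $(Y_t)_{t\ge1}$. They then give the same law to $(\omega,Y_1,Y_2,\dots)$ under every policy. A prior is *uninformative* if, under every deterministic policy, $\theta$ is independent of $(Y_t)_{t\ge1}$. These priors are exactly the mixtures of mutually equivalent models.

*Lemma 2.1:* A prior $P(d\theta,dx)=p(d\theta)\mu_\theta(dx)$ is uninformative if and only if $(\theta,\mu_\theta)$ is equivalent to $P$ for $p$-almost every $\theta$.

*Proof:* See the Appendix. ∎

### D. Continuous Policies

A policy is *continuous* if each $U_t$ is drawn from a kernel that is weakly continuous in $H_t$.

*Lemma 2.2:* Let $W_n=(\theta,X_0,\dots,X_n,H_n)$.

1) If $\pi$ is continuous and $\Phi$ is bounded and continuous, then $P\mapsto\mathbb E^\pi_P\Phi(W_n)$ is weakly continuous.
2) Given a deterministic policy $\pi$, finitely many priors, $n\ge1$ and $\delta>0$, there is a continuous policy $\pi'$ such that, for each of these priors, the laws of $W_n$ under $\pi$ and $\pi'$ differ by at most $\delta$ on every event.

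*Proof:* See the Appendix. ∎

## III. MAIN RESULT

For a bounded Borel function $f$ on $\Theta$, our condition is
$$J^*(P)\le\int f\,dP\qquad\text{for every uninformative prior }P. \tag{2}$$
It concerns only situations in which nothing about $\theta$ can be learned.

In Lemmas 3.1–3.3, *$\Theta$ is compact, and $f\ge0$ is continuous and satisfies (2).* Choose a sequence $(g_j)_{j\ge1}$ that is dense in the unit ball of $C(\Theta)$, and put
$$G(P)=\sum_{j\ge1}2^{-j}\Big(\int g_j\,dP\Big)^2\in[0,1].$$
For a policy given by kernels, let $P_n$ be the conditional law of $(\theta,X_n)$ given $H_n$. The information gained in $n$ steps is
$$I_n(P,\pi):=\mathbb E^\pi_PG(P_n)-G(P)=\sum_{j\ge1}2^{-j}\operatorname{Var}\big(\mathbb E^\pi_P[g_j(\theta)\mid H_n]\big)\ge0. \tag{3}$$

The first lemma says that, near any prior, some finite plan either performs well or gains information.

*Lemma 3.1:* Let $\varepsilon>0$. For every prior $P$ there are an open neighborhood $O$ of $P$, a continuous policy $\pi$, an integer $n\ge1$ and a constant $L\ge0$ such that
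$$\mathbb E^\pi_{P'}\sum_{t<n}\big(c_t-f(\theta)-\varepsilon\big)\le L\,I_n(P',\pi)\qquad\text{for all }P'\in O. \tag{4}$$

*Proof:* Suppose $P$ is uninformative. By (2), $v_n(P)<\int f\,dP+\varepsilon$ for some $n$. Hence the left side of (4) is negative at $P$ for some deterministic policy. By Lemma 2.2, it is negative for some continuous policy on a neighborhood of $P$. Take $L=0$.

Otherwise, $\theta$ and $(Y_1,\dots,Y_n)$ are dependent for some $n$ and some deterministic policy. There are then an index $j$ and a continuous $\phi$ with $|\phi|\le1$ such that
$$\operatorname{Cov}\big(g_j(\theta),\phi(Y_1,\dots,Y_n)\big)\ne0.$$
By Lemma 2.2, there is a continuous policy $\pi$ for which this covariance exceeds some $\delta>0$ in absolute value on a neighborhood $O$ of $P$. The covariance is unchanged when $g_j(\theta)$ is replaced by its conditional expectation given $H_n$. The Cauchy–Schwarz inequality and (3) therefore give $I_n(P',\pi)\ge2^{-j}\delta^2$ on $O$. The left side of (4) is at most $n$, so we may take $L=n2^j/\delta^2$. ∎

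Because the total information is bounded, these local plans can be chained.

*Lemma 3.2:* For every $r\ge0$,
$$\limsup_{T\to\infty}\ \sup_{P:\ \int V\,dP\le r}\Big[v_T(P)-\int f\,dP\Big]\le0 .$$

*Proof:* Fix $\varepsilon>0$, and let
$$R=(r+B+1)/\varepsilon,\qquad \mathcal K=\Big\{P:\int V\,dP\le R\Big\}.$$
The set $\mathcal K$ is tight, and it is closed because $V$ is lower semicontinuous. It is therefore compact. Cover it by finitely many neighborhoods $O_i$ from Lemma 3.1, with associated $\pi^i,n_i,L_i$. Put $L=\max_iL_i$ and $\bar n=\max_in_i$.

Given $P$ with $\int V\,dP\le r$, define a policy and stopping times $0=\tau_0<\tau_1<\cdots$ as follows.

- If $P_{\tau_k}\in\mathcal K$, take the least $i$ with $P_{\tau_k}\in O_i$. Run $\pi^i$, started afresh, for $n_i$ steps, and set $\tau_{k+1}=\tau_k+n_i$.
- Otherwise apply a fixed action once, and set $\tau_{k+1}=\tau_k+1$.

Conditionally on $H_{\tau_k}$, the process restarts with prior $P_{\tau_k}$. By (3) and (4),
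$$\mathbb E\Big[\sum_{t=\tau_k}^{\tau_{k+1}-1}\big(c_t-f(\theta)-\varepsilon\big)\,\Big|\,H_{\tau_k}\Big]\le L\,\mathbb E\big[G(P_{\tau_{k+1}})-G(P_{\tau_k})\mid H_{\tau_k}\big]+\mathbf 1\{P_{\tau_k}\notin\mathcal K\}.$$
Multiply by $\mathbf 1\{\tau_k<T\}$, sum over $k<T$, and take expectations. The terms in $G$ telescope and contribute at most $L$. By Markov's inequality and (1), the indicators contribute at most
$$\sum_{t<T}\mathbb P(P_t\notin\mathcal K)\le\sum_{t<T}\frac{\mathbb EV(X_t)}{R}\le\varepsilon T.$$
The resulting sum on the left has fewer than $\bar n$ terms with $t\ge T$, each at least $-(\max f+\varepsilon)$. Thus
$$v_T(P)\le\int f\,dP+2\varepsilon+\frac{L+\bar n(\max f+\varepsilon)}{T}.$$
The constants do not depend on $P$, and $\varepsilon$ is arbitrary. ∎

The policy just constructed depends on the prior. A separation argument removes this dependence.

*Lemma 3.3:* Let $r\ge0$ and $\varepsilon>0$. For every sufficiently large $n$ there is a finite mixture $\pi$ of continuous policies such that
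$$J_n(\theta,x,\pi)<f(\theta)+\varepsilon\qquad\text{whenever }\theta\in\Theta\text{ and }V(x)\le r .$$

*Proof:* Let $K=\Theta\times\{V\le r\}$. This set is compact, and we may assume it is nonempty. By Lemma 3.2, for all large $n$ we have $v_n(P)<\int f\,dP+\varepsilon$ for every prior $P$ on $K$.

Fix such an $n$. Let $S$ be the convex hull of the functions
$$(\theta,x)\mapsto J_n(\theta,x,\pi)-f(\theta)-\varepsilon,\qquad\pi\text{ continuous}.$$
By Lemma 2.2(1), $S\subset C(K)$. Suppose that $S$ misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems then give a probability measure $P$ on $K$ with $\int s\,dP\ge0$ for all $s\in S$. By Lemma 2.2(2), $v_n(P)$ is an infimum over continuous policies. Hence $v_n(P)\ge\int f\,dP+\varepsilon$, a contradiction. So $S$ contains a strictly negative function, and its weights define the mixture. ∎

We return to a general $\Theta$.

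*Theorem 3.4:* Suppose Assumptions 2.1 and 2.2 hold, and let $f:\Theta\to[0,\infty)$ be bounded and upper semicontinuous. The following are equivalent.

1) Condition (2) holds.
2) Some policy attains $f$.
3) Some policy $\pi$ satisfies, for all $\theta$ and $\mu$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}c_t\le f(\theta)\qquad\mathbb P^\pi_{\theta,\mu}\text{-a.s.} \tag{5}$$

*Proof:* Since costs are bounded, Fatou's lemma shows that 3) implies 2). If $\pi$ attains $f$, the same lemma gives
$$J^*(P)\le\limsup_n\int J_n(\theta,x,\pi)\,dP\le\int f\,dP$$
for every prior $P$. So 2) implies 1).

Assume 1). Choose compact sets $\Theta_k\uparrow\Theta$, and let $d$ be the metric of $\Theta$. The functions
$$f_k(\theta)=\sup_{\theta'\in\Theta}\{f(\theta')-k\,d(\theta,\theta')\}$$
are continuous and decrease to $f$, so each of them satisfies (2). Apply Lemma 3.3 to $\Theta_k$ and $f_k$. We obtain integers $N_1<N_2<\cdots$ and, for $n\ge N_k$, policies $\pi^{k,n}$ with
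$$J_n(\theta,x,\pi^{k,n})\le f_k(\theta)+1/k\qquad\text{for }\theta\in\Theta_k,\ V(x)\le k. \tag{6}$$

Divide time into blocks, the $n$th of which has length $n$ and starts at $t_n=n(n-1)/2$. For $n\ge N_1$ let $k(n)=\max\{k:N_k\le n\}$, so that $k(n)\to\infty$. In block $n$ use $\pi^{k(n),n}$ with a fresh seed, ignoring all earlier data. In the blocks with $n<N_1$ use a fixed action.

Fix $\theta$ and $X_0=x$. Let $S_n$ be the total cost of block $n$. Let $\mathcal H_n$ be generated by the states and observations up to time $t_n$ and the seeds of the earlier blocks. Put $\chi_n=\mathbf 1\{V(X_{t_n})>k(n)\}$. For all large $n$ we have $\theta\in\Theta_{k(n)}$, so (6) gives
$$\mathbb E[S_n\mid\mathcal H_n]\le n\big(f_{k(n)}(\theta)+1/k(n)+\chi_n\big). \tag{7}$$

If $\xi_n$ is $\mathcal H_{n+1}$-measurable and $0\le\xi_n\le n$, then
$$\sum_{m\le n}\big(\xi_m-\mathbb E[\xi_m\mid\mathcal H_m]\big)=o(n^2)\quad\text{a.s.} \tag{8}$$
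This follows from the $L^2$ martingale convergence theorem and Kronecker's lemma, because $\sum_m m^2/m^4<\infty$.

By (1), $\sum_n\lambda^n\,\mathbb EV(X_{t_n})<\infty$, so $\lambda^nV(X_{t_n})\to0$ a.s. Applying (1) within block $n$,
$$\mathbb E[\chi_{n+1}\mid\mathcal H_n]\le\frac{\lambda^nV(X_{t_n})+B}{k(n+1)}\longrightarrow0\quad\text{a.s.}$$
Thus (8) with $\xi_n=n\chi_{n+1}$ shows that $\sum_{m\le n}m\chi_m=o(n^2)$ a.s. Now (7) and (8) with $\xi_n=S_n$ give
$$\sum_{m\le n}S_m\le t_{n+1}f(\theta)+o(n^2)\quad\text{a.s.}$$
An incomplete block ending at time $T$ costs $O(\sqrt T)$. This proves (5) for each initial state, and hence for each initial law. ∎

To apply the theorem to the optimal cost, we need one regularity property.

*Lemma 3.5:* The function $\rho$ is upper semicontinuous.

*Proof:* Fix $\theta$ and $\varepsilon>0$, and put $r=(B+1)/\varepsilon$. On the parameter set $\{\theta\}$, the constant $\rho(\theta)$ satisfies (2) by its definition. Lemma 3.3 gives $n$ and a finite mixture $\pi$ of continuous policies with $J_n(\theta,x,\pi)<\rho(\theta)+\varepsilon$ on the compact set $\{V\le r\}$. By Lemma 2.2(1), the same bound holds for $J_n(\theta',x,\pi)$ when $\theta'$ is near $\theta$.

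Repeat $\pi$ on consecutive blocks of length $n$. By (1), $\limsup_k\mathbb P(V(X_{kn})>r)\le\varepsilon$ from every initial state. Under $\theta'$, the repeated policy therefore costs at most $\rho(\theta)+2\varepsilon$ from every initial state, and by Fatou's lemma from every initial law. Hence $\rho(\theta')\le\rho(\theta)+2\varepsilon$. ∎

*Theorem 3.6:* Suppose Assumptions 2.1 and 2.2 hold, and put
$$\ell=\sup\Big\{J^*(P)-\int\rho\,dP:\ P\text{ uninformative}\Big\}.$$

1) The least possible worst-case loss is attained and equals $\ell$:
$$\min_\pi\ \sup_{\theta,\mu}\big[J(\theta,\mu,\pi)-\rho(\theta)\big]=\ell.$$
If $\ell=0$, some policy satisfies (5) with $f=\rho$. Under Assumption 2.3, a self-optimizing policy exists if and only if $\ell=0$.

2) We have $\ell=0$ in each of the following cases.

   a) *Consistent estimation.* There are a policy $\pi^0$ and Borel estimates $\hat\theta_t(\omega,Y_1,\dots,Y_t)$ such that $\hat\theta_t\to\theta$ in $\mathbb P^{\pi^0}_{\theta,x}$-probability for all $\theta$ and $x$.

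   b) *Identifiability.* Pairs $(\theta,\mu)$ and $(\theta',\mu')$ with $\theta\ne\theta'$ are never equivalent.

   c) *Observed costs.* There is a bounded Borel function $\gamma$ with $c_\theta(x,u)=\int\gamma(u,y)\,Q_\theta(dx',dy\mid x,u)$ for all $\theta,x,u$.

*Proof:* Every prior $(\theta,\mu)$ is uninformative, so $\ell\ge0$. The worst-case loss of every policy is also nonnegative, by the definition of $\rho$. For $a\ge0$, Lemma 3.5 allows us to apply Theorem 3.4 to $f=\rho+a$. It shows that some policy has worst-case loss at most $a$ if and only if $\ell\le a$. It also gives (5) when $\ell=a=0$. This proves 1).

For 2), note first that a) implies b). Indeed, equivalent pairs give the same law to each $\hat\theta_t$, and this law converges weakly both to $\delta_\theta$ and to $\delta_{\theta'}$.

Let $P=p(d\theta)\mu_\theta(dx)$ be uninformative. In case b), Lemma 2.1 forces $p$ to be a point mass, say at $\theta$. Then $J^*(P)\le\rho(\theta)$.

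In case c), $J_n(P,\pi)=n^{-1}\mathbb E^\pi_P\sum_{t<n}\gamma(U_t,Y_{t+1})$, so equivalent priors have the same costs under every policy. By Lemma 2.1, $J^*(P)=J^*(\theta,\mu_\theta)\le\rho(\theta)$ for $p$-almost every $\theta$. Integrating gives (2) for $\rho$. ∎

With finite observation and action sets, the policy can be specified through finite-horizon quantities alone. Let $\Theta$ and $\mathbf X$ be compact, let $\mathbf Y$ and $\mathbf U$ be finite, and define
$$w_n(\theta)=\min_xv_n(\theta,x),\qquad \delta_n=\min_\pi\max_{\theta,x}\big[J_n(\theta,x,\pi)-w_n(\theta)\big]. \tag{9}$$
The minimum over $\pi$ ranges over mixtures of the finitely many deterministic $n$-step policies. All the extrema exist by continuity and compactness. Let $\pi^\star$ use a minimizer of (9), with a fresh seed, in the $n$th block $[t_n,t_{n+1})$.

*Theorem 3.7:* Let $\Theta$ and $\mathbf X$ be compact and $\mathbf Y$ and $\mathbf U$ finite, and suppose Assumptions 2.1 and 2.3 hold. A self-optimizing policy exists if and only if $\delta_n\to0$. In that case
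$$\frac1T\sum_{t<T}c_t\to\rho(\theta)\quad\mathbb P^{\pi^\star}_{\theta,\mu}\text{-a.s. for all }\theta,\mu,$$
and
$$\sup_{\theta,\mu}\big|J_T(\theta,\mu,\pi^\star)-\rho(\theta)\big|\to0 .$$

*Proof:* We first show that $\rho$ is continuous and that $w_n\to\rho$ uniformly. Given the seed and the whole past, any $n$ consecutive steps have expected cost at least $nw_n(\theta)$. Hence $w_n\le\rho$, and $nw_n$ is superadditive. By Fekete's lemma, $w_n\to w:=\sup_nw_n\le\rho$.

Fix $\theta$. Let $\Pi$ be the compact product space of deterministic policies. The pair formed by $X_t$ and the continuation of the policy after $Y_1,\dots,Y_t$ is a Feller chain on $\mathbf X\times\Pi$, and the cost is a continuous function of this pair. Start the chain at a pair attaining $w_n(\theta)$, and average its laws over the first $n$ steps. Any weak limit point $m$ of these averages is invariant and has mean cost $w(\theta)$.

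By Birkhoff's theorem and bounded convergence, $J_n(\theta,x,\pi)$ converges for $m$-almost every $(x,\pi)$, and the limit has $m$-mean $w(\theta)$. Thus $J(\theta,x,\pi)\le w(\theta)$ for some $(x,\pi)$. Assumption 2.3 now gives $w=\rho$.

Each $w_n$ is continuous, so $\rho=\sup_nw_n$ is lower semicontinuous. By Lemma 3.5 it is continuous. Given $\varepsilon>0$, finitely many of the open sets $\{w_k>\rho-\varepsilon\}$ cover $\Theta$. Superadditivity gives $w_n\ge w_k-k/n$, so $w_n\to\rho$ uniformly.

If a self-optimizing policy exists, then $\rho$ satisfies (2) by Theorem 3.4. Lemma 3.3 with $V=0$ and $f=\rho$, together with the uniform convergence of $w_n$, gives $\delta_n\to0$.

Conversely, suppose $\delta_n\to0$. Under $\pi^\star$, in the notation of the proof of Theorem 3.4,
$$nw_n(\theta)\le\mathbb E[S_n\mid\mathcal H_n]\le n\big(w_n(\theta)+\delta_n\big).$$
Both bounds equal $n(\rho(\theta)+o(1))$, uniformly in $\theta$. Summing expectations gives the uniform limit, and (8) gives the almost sure limit. In particular $\pi^\star$ is self-optimizing. ∎

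*Remark (comparison with [1]):* In the finite model of [1], scale the cost to $[0,1]$. Assumption 3.3 there implies our Assumption 2.1, and the bounded solution of the optimality equation used there implies our Assumption 2.3. Since $\theta$ is unknown, we read the consistency in [1, Assumption 3.4(1)–(2)] as holding whichever $\theta\in\Theta$ is true. Consistency from one initial law of full support gives consistency from every initial state, which is case a) of Theorem 3.6. Hence $\pi^\star$ is self-optimizing, with almost sure and uniform convergence. Assumptions 3.2 and 3.4(3) of [1] are not used. The estimator serves only to certify identifiability.

*Example 3.1 (the plug-in policy can fail):* A machine is good ($x=0$) or bad ($x=1$), and $\Theta=[0,1]$. Running costs $x/2$. It keeps a good machine good and cures a bad one with probability $\theta$. Repairing costs $1$ and makes the machine good. The observations are independent Bernoulli$(\theta)$ variables, independent of the states.

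Let $q$ be the probability of the bad state. The optimality equation is solved by $\rho=0$ and
$$h_\theta(q)=\min\{1,\,q/(2\theta)\}\quad(\theta>0),\qquad h_0(q)=\mathbf 1\{q>0\}.$$
The estimator $\hat\theta_t=(1+Y_1+\dots+Y_t)/(t+2)$ is consistent and has increments $O(1/t)$, so Theorems 3.6 and 3.7 apply.

Now let $\theta=0$ and $q_0=1/2$. While the machine is run, the plug-in filter of [1] satisfies $\hat q_t=(1-\hat\theta_t)\hat q_{t-1}$, so $\hat q_t=\hat\theta_t=1/(t+2)$. In the estimated optimality equation, running has value $1/2$ and repairing has value $1$. The plug-in policy never repairs, and its cost is $1/4$ instead of $0$.

If a repair cures a bad machine only with probability $1/2$, then repairs at the times $j^2$ still give $\rho=0$, and both theorems still apply. But at $\theta=0$, from the bad state, $n$ steps with $k$ repairs cost at least $k+(n-k)2^{-k-1}$. The minimum over $k$ tends to infinity, so the optimality equation has no bounded solution.

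*Example 3.2 (Assumption 2.3 cannot be omitted):* Let $\Theta=\mathbf U=\{0,1\}$, and let every observation equal $\theta$. From an initial state $s$, the action $u$ leads to an absorbing state of cost $0$ if $u=\theta$, and to one of cost $1$ otherwise. Then $J^*(\theta,s)=0$, and $\theta$ is known after one step. Yet every policy costs at least $1/2$ for one of the two parameters.

*Example 3.3 (Assumption 2.2 cannot be omitted):* Let $\Theta=\{0,1\}^{\mathbb N_0}$, $\mathbf X=\mathbb N_0$, $\mathbf U=\{0,1\}$ and $c_\theta(x,u)=\mathbf 1\{u\ne\theta_x\}$. The state moves from $x$ to $x+1$ and emits the word $(\theta_0,\dots,\theta_x)$. Assumptions 2.1 and 2.3 hold with $\rho=0$, and a consistent estimator exists. If $\theta$ is uniformly distributed and $X_0=0$, every policy has expected cost $1/2$ at each step. By Fatou's lemma, no policy is self-optimizing.

## IV. CONCLUSION

For weakly continuous models with bounded continuous costs, a σ-compact parameter set and a uniform drift condition, the worst-case price of not knowing the parameter is determined by the uninformative priors. When the optimal cost is independent of the initial law, this characterizes the existence of self-optimizing policies. It also shows that an estimator consistent at every parameter and initial state suffices, without the mixing and increment conditions of [1]. The argument uses compactness and gives no rate, and solving the games (9) may be expensive.

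## APPENDIX

*Proof of Lemma 2.2:* Integrating a bounded, jointly continuous function against a weakly continuous kernel gives a bounded continuous function [17, Proposition 7.30]. Applying this successively to the transition and action kernels shows that $(\theta,x)\mapsto\mathbb E^\pi_{\theta,x}\Phi(W_n)$ is bounded and continuous. This proves 1).

For 2), Lusin's theorem gives, for each $t<n$, a nonempty compact set $F_t\subset\mathbf Y^t$ on which $\pi_t$ is continuous and such that
$$\mathbb P^\pi_P\big((Y_1,\dots,Y_t)\notin F_t\big)\le\delta/n$$
for each of the given priors. By Dugundji's theorem [18], a continuous map from a closed subset of a metric space into a locally convex space extends continuously to the whole space, with values in the convex hull of its range. Apply this to $y\mapsto\delta_{\pi_t(y)}$ on $F_t$, with the weak topology on finite signed measures. Use the extensions as the kernels of $\pi'$ for $t<n$, and a fixed action afterwards.

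The two laws of $W_n$ coincide on the event that $(Y_1,\dots,Y_t)\in F_t$ for all $t<n$. This event has probability at least $1-\delta$, which proves 2). ∎

*Proof of Lemma 2.1:* If almost all the pairs $(\theta,\mu_\theta)$ are equivalent to $P$, the conditional law of the observations given $\theta$ is almost surely constant. So $P$ is uninformative.

Conversely, let $P$ be uninformative. Then $P(\cdot\mid A\times\mathbf X)$ is equivalent to $P$ whenever $p(A)>0$. By Lusin's theorem, $\Theta$ is, up to a $p$-null set, a countable union of compact sets $F$ on which $\theta\mapsto\mu_\theta$ is weakly continuous. We may replace each $F$ by the support of the restriction of $p$ to $F$.

Fix $\theta\in F$, and let $A_i$ be the intersection of $F$ with the ball of radius $1/i$ about $\theta$. Then $p(A_i)>0$, and $P(\cdot\mid A_i\times\mathbf X)\to\delta_\theta\otimes\mu_\theta$ weakly. By Lemma 2.2(1), the priors $(\theta,\mu_\theta)$ and $P$ give the same law to $(Y_1,\dots,Y_n)$ for every $n$ and every continuous policy. By Lemma 2.2(2), applied to these two priors, the same holds for every deterministic policy. ∎
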